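\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\la}{\lambda}
\newcommand{\e}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem*{Remark}{Remark}
\numberwithin{equation}{section}

\title{Greedy Algorithms versus All Convex Penalties:\\ the Price of Regularization in Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare greedy algorithms and convex regularization as methods for building $m$-sparse minimizers with respect to a dictionary of $N$ elements.
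The objectives are convex, have modulus of smoothness at most $u^q$, and have a minimizer in the convex hull of the symmetrized dictionary.
For $q>1$, biorthogonal greedy algorithms are known to reach the error $m^{1-q}$ regardless of $N$.
We prove that no convex penalty (finite, and vanishing only at the origin) has this guarantee.
In $\ell_r$, for $1<r\le2$, $1\le q\le r$, and $m\le N/2$, the best penalty designed for the dictionary has error of exact order
$\min\{1,m^{1/r-1}\ln(N/m)\}^q$ in the worst case over dictionaries and objectives.
This order is attained by a weighted $\ell_1$-norm, and it remains optimal among norms when the regularization parameter is tuned to the objective.
For arbitrary convex penalties with a tuned parameter, and $N\ge80m$, we prove the lower bound of order $\min\{1,\ln(N/m)/m\}^{q(1-1/r)}$.
This bound also holds for random penalties, and for them it is sharp when $q=r=2$.
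\end{abstract}

\section{Introduction}\label{sec:intro}
We study how well a convex function $E$ on a Banach space $X$ can be minimized by linear combinations of $m$ elements of a dictionary $\D=\{g_1,\dots,g_N\}$.
Two families of methods compete for this task.
Regularization takes a convex penalty $\Phi$ and a parameter $\la>0$ and solves the problem
\begin{equation}\label{eq:reg}
	\text{find}\ \ c\in\mathop{\operatorname{argmin}}_{c\in\R^N}\Big(E\Big(\sum_{j=1}^Nc_jg_j\Big)+\la\Phi(c)\Big),
\end{equation}
in the hope that the solution has few nonzero coordinates.
The usual choice $\Phi(c)=\|c\|_1$ amounts to penalizing the atomic norm.
Greedy algorithms add one element at a time, so they control the sparsity by construction, see e.g.~\cite{DGDS}, \cite{SSZ}, \cite{T}, and~\cite{Tbook}.

Dereventsov and Temlyakov~\cite{DT} introduced the class $\mathcal{WBGA}$(co) of Weak Biorthogonal Greedy Algorithms.
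They proved the rate $m^{1-q}$ for objectives with smoothness of power type $q$ and a minimizer of bounded atomic norm.
They also pointed out that the atomic norm is merely a surrogate for sparsity, and compared the two approaches numerically over a grid of values of $\la$.
It is easy to find dictionaries on which the atomic norm fails (Proposition~\ref{prp:sym}).
The deeper question is whether a better penalty, designed with full knowledge of the dictionary, can do what greedy algorithms do.

We show that it cannot, and we determine the loss.
For instance, take $X=\ell_2$, $q=2$, and $N\ge80m$.
In the worst case over dictionaries and objectives, the orders of the error of an $m$-sparse solution are as follows.
\begin{center}
\begin{tabular}{ll}
	greedy algorithms~\cite{DT} & $1/m$\\
	best random convex penalty, $\la$ fixed or tuned & $\min\{1,\ln(N/m)/m\}$\\
	best convex penalty, $\la$ fixed & $\min\{1,\ln^2(N/m)/m\}$\\
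	best norm, $\la$ tuned & $\min\{1,\ln^2(N/m)/m\}$
\end{tabular}
\end{center}
Here ``tuned'' means that $\la$ is chosen optimally for each objective, and a random penalty has to succeed with probability $1/2$ on each objective.
One case is not settled exactly.
For a single deterministic penalty that is not a norm, with tuned $\la$, we only show that the best order lies between those in the second and third rows.

To our knowledge, these are the first matching bounds for the trade-off between sparsity and accuracy over all convex penalties.
The classical bound on the support of the Lasso~\cite{BRT} involves the largest eigenvalue of the Gram matrix, which can be of order $N$.
Lower bounds for families of regularized estimators, such as \cite{CM}, \cite{KKMR}, and~\cite{ZWJ}, concern statistical risk or recovery.
Topological width arguments~\cite{DHM} restrict methods that depend continuously on the data, and tuning destroys continuity.
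Recent progress on sparse convex minimization, such as the entropy estimates of~\cite{LZ} and the optimal rates for H\"older smooth objectives in~\cite{Zhao}, concerns iterative selection rather than~\eqref{eq:reg}.

We use several known ideas.
Random weights for the Lasso appear in~\cite{MB}.
Breaking ties by random, in particular exponential, perturbations goes back to \cite{MVV}, \cite{KV}, and~\cite{MPX}.
Our upper bound combines this with the potential argument for incremental greedy approximation, see~\cite{DGDS} and~\cite{Tbook}.
The first lower bound freezes coordinates, in the spirit of~\cite{BF}, and averages along a random walk.
The second uses a local Steiner formula, see~\cite{Sch}.

In Section~\ref{sec:reg} we state the exact order, Theorem~\ref{thm:main}.
Section~\ref{sec:tune} treats arbitrary tuned penalties, lists of penalties, and random penalties.
The proofs are given in Sections~\ref{sec:proofs_reg} and~\ref{sec:proofs_tune}.

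\section{Convex Penalties for Sparse Optimization}\label{sec:reg}
\subsection{Preliminaries}
Let $X$ be a real Banach space.
A dictionary is a finite family $\D=\{g_j\}$ in the unit ball of $X$; it need not span $X$.
We write
\[
	Uc:=\sum_jc_jg_j,\quad \|f\|_\D:=\min\{\|c\|_1:Uc=f\},\quad \A_1(\D):=\{Uc:\|c\|_1\le1\}.
\]
A vector is $m$-sparse if it has at most $m$ nonzero coordinates, and $\Sigma_m(\D)$ is the image of such vectors under $U$.
The modulus of smoothness of a convex function is
\[
	\rho(E,u):=\frac12\sup_{x\in X,\ \|y\|=1}\big(E(x+uy)+E(x-uy)-2E(x)\big).
\]
Throughout, $1<r\le2$ and $p:=r/(r-1)$.
We call $X$ {\it $r$-smooth with constant $\gamma$} if $\rho(\|\cdot\|^r,u)\le\gamma u^r$.
Every space whose modulus of smoothness has power type $r$ is $r$-smooth~\cite{BGHV}.
For $\ell_r$ we have $\gamma=1$ by Clarkson's inequality, and hence for $1\le q\le r$
\begin{equation}\label{eq:clarkson}
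	\tfrac12(\|x+y\|^q+\|x-y\|^q)\le(\|x\|^r+\|y\|^r)^{q/r}\le\|x\|^q+\|y\|^q,\quad x,y\in\ell_r.
\end{equation}
Unless stated otherwise, $C$ denotes positive constants that depend only on $r$ and $\gamma$.

\smallskip\noindent
{\bf Assumptions.}
For $1\le q\le2$, the class $\cE_q(\D)$ consists of the continuous convex functions $E:X\to\R$ that have bounded sublevel sets, satisfy $\rho(E,u)\le u^q$, and attain their minimum at some point of $\A_1(\D)$.
A {\it penalty} is a convex function of the coefficient vector that takes values in $[0,\infty)$ and vanishes only at the origin.

\smallskip
For $q>1$ and $E\in\cE_q(\D)$, every algorithm from the $\mathcal{WBGA}$(co) with weakness parameters $t_m=1$ satisfies, by~\cite[Theorem~2.2]{DT},
\begin{equation}\label{eq:greedy}
	E(G_m)-\min E\le C(q)\,m^{1-q}.
\end{equation}
For the examples given there, such as the Chebyshev algorithm, $G_m\in\Sigma_m(\D)$.

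\subsection{The error of a penalty}
Let $M(E,\Phi)$ be the set of minimizers of $E(Uc)+\Phi(c)$.
With $\inf\varnothing=\infty$, put
\begin{gather*}
	e_m(E,\Phi):=\inf\{E(Uc)-\min E:\ c\in M(E,\Phi),\ c\text{ is $m$-sparse}\},\\
	e_m^*(E,\Phi):=\inf_{\la>0}e_m(E,\la\Phi).
\end{gather*}
Thus $e_m^*$ is the error of the best $m$-sparse point on the whole regularization path.
The best guarantees for a given dictionary are
\[
	R_m(\D,q):=\inf_{\Phi\text{ penalty}}\ \sup_{E\in\cE_q(\D)}e_m(E,\Phi),\qquad
	R_m^*(\D,q):=\inf_{\Phi\text{ norm}}\ \sup_{E\in\cE_q(\D)}e_m^*(E,\Phi).
\]
In both cases $\Phi$ may depend on $\D$, $m$, and $q$.
It need not be separable, and in the first case it need not be symmetric or homogeneous.

\subsection{Examples of penalties}
The $\ell_1$-norm and the elastic net treat all the elements alike.
The well-known grouping effect~\cite{ZH} shows that such penalties give no rate at all.

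\begin{Proposition}\label{prp:sym}
For every $N$ there are a dictionary of $N$ elements in $\ell_2$ and $E\in\cE_2(\D)$ such that $e_m^*(E,\Phi)\ge1/2$ for all $m<N$ and all permutation-invariant penalties $\Phi$.
\end{Proposition}

The optimal penalties turn out to be weighted norms $\|c\|_w:=\sum_jw_j|c_j|$.

\subsection{Rate results for convex penalties}
Denote
\[
	\kappa(m,N):=\min\{1,\ m^{-1/p}\ln(eN/m)\}.
\]
Our main result is the following.

\begin{Theorem}\label{thm:main}
Let $X=\ell_r$, $1\le q\le r$, and $1\le m\le N/2$. Then
\[
	C^{-1}\kappa(m,N)^q\le\sup_{|\D|\le N}R_m(\D,q)\le C\kappa(m,N)^q,
\]
and the same holds for $R_m^*(\D,q)$.
\end{Theorem}

For $q=r$ and $\kappa(m,N)<1$, this order is the greedy rate~\eqref{eq:greedy} multiplied by $\ln^q(eN/m)$.
If $\ln N\ge m^{1/p}+\ln m$, the error is bounded below by a constant.

The upper estimate holds in every $r$-smooth space, and it has a version for objectives without any smoothness.

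\begin{Theorem}\label{thm:upper}
Let $X$ be $r$-smooth with constant $\gamma$, $|\D|\le N$, and $1\le m\le N$.
There are weights $w_j\in(0,1]$ with the following properties, where $\eta=C\kappa(m,N)$.
\begin{enumerate}
	\item If $E\in\cE_q(\D)$ and $\la=(3\eta)^q$, then every $c\in M(E,\la\|\cdot\|_w)$ is $m$-sparse and satisfies $E(Uc)-\min E\le\la$.
	\item If $E$ is continuous, convex, and bounded below, then for every $f\in\spn\D$
	\[
		\inf_{\la>0}\ \inf_{\substack{c\in M(E,\la\|\cdot\|_w)\\ c\text{ is $m$-sparse}}}E(Uc)\le\sup\{E(f+h):\|h\|\le\eta\|f\|_\D\}.
	\]
\end{enumerate}
\end{Theorem}

\section{Convex Penalties with Tuning and Randomization}\label{sec:tune}
The path of a penalty that is not a norm can pass through sublevel sets of many different shapes, and Theorem~\ref{thm:main} does not cover the tuning of such a penalty.
The next theorem does.
It only needs the objectives $E_f(x):=\|x-f\|^q$, which belong to $\cE_q(\D)$ for $f\in\A_1(\D)$ by~\eqref{eq:clarkson}.

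\begin{Theorem}\label{thm:tune}
Let $X=\ell_r$ and $N\ge80m$.
There are a dictionary with $|\D|\le N$ and a probability measure $\mu$ on $\A_1(\D)$ such that for every penalty $\Phi$ and every $1\le q\le r$
\[
	\mu\Big\{f:\ e_m^*(E_f,\Phi)\le C^{-1}\min\{1,\ln(N/m)/m\}^{q/p}\Big\}\le e^{-m}.
\]
\end{Theorem}

For $q=r$ we have $q/p=q-1$, so no tuned convex penalty satisfies~\eqref{eq:greedy} uniformly in $N$.
Trying many penalties does not help until their number is exponential in $m\ln(N/m)$, which is the order of $\ln\binom Nm$.

\begin{Corollary}\label{cor:list}
Let $X=\ell_r$, $q=r$, and $K\ge1$, and let $m$ and $N/m$ be large enough in terms of $K$ and $r$.
There is a dictionary with $|\D|\le N$ for which the following holds.
If penalties $\Phi_1,\dots,\Phi_L$ satisfy $\min_ie_m^*(E_f,\Phi_i)\le Km^{1-q}$ for all $f\in\A_1(\D)$, then
\[
	\ln L\ge m\ln(N/m)/C(K,r).
\]
\end{Corollary}

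To see that Theorem~\ref{thm:tune} is sharp for random penalties in a Hilbert space, we use an elementary estimate.

\begin{Proposition}\label{prp:random}
Let $X$ be any Banach space, $1<q\le2$, $|\D|\le N$, and $1\le m\le N$.
There is a random weighted $\ell_1$-norm $\Phi$ such that for each $E\in\cE_q(\D)$, with probability at least $1/2$,
\[
	e_m(E,\Phi)\le Cm^{1-q}\ln(eN/m),
\]
where $C$ is an absolute constant.
\end{Proposition}

\begin{Corollary}\label{cor:random}
Let $X=\ell_2$ and $N\ge80m$.
Consider the numbers $\e$ such that every dictionary with $|\D|\le N$ admits a random penalty with $\mathbb P(e_m(E,\Phi)\le\e)\ge1/2$ for each $E\in\cE_2(\D)$.
Their infimum has order $\min\{1,\ln(N/m)/m\}$.
The same is true with $e_m^*$ in place of $e_m$.
\end{Corollary}

\section{Proofs for Section~\ref{sec:reg}}\label{sec:proofs_reg}
We begin with a standard inequality (cf.~\cite{DT}).
Let $E$ be continuous and convex with $\rho(E,u)\le\gamma u^q$, and let $\xi\in\partial E(x)$.
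Since $E(x-y)\ge E(x)-\xi(y)$, we have
\begin{equation}\label{eq:smooth}
	E(x+y)\le E(x)+\xi(y)+2\gamma\|y\|^q.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prp:sym}]
Take $g_j=(e_0+e_j)/\sqrt2$, $f=N^{-1}\sum_jg_j$, and $E(x)=\|x-f\|^2$.
Problem~\eqref{eq:reg} is strictly convex and permutation-invariant, so its solution has equal coordinates.
The solution is therefore $m$-sparse only if it is zero, and $E(0)\ge1/2$.
\end{proof}

\subsection{The upper estimate}
The key lemma limits the number of tight constraints for all functionals of small norm at once.

\begin{Lemma}[{\bf Isolation Lemma}]\label{lem:iso}
Under the assumptions of Theorem~\ref{thm:upper} there are weights $w_j\in(0,1]$ such that, with $\eta=C\kappa(m,N)$, the following holds.
If $F\in X^*$, $\|F\|\le1/\eta$, and $|F(g_j)|\le w_j$ for all $j$, then equality holds for at most $m$ indices.
\end{Lemma}
\begin{proof}
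The weights $w_j=1$ work whenever $\eta\ge2$.
This covers the cases $m<4$ and $\kappa(m,N)=1$, which we now exclude.
Adding zero elements, we assume $|\D|=N$.
Put $T=\lfloor m/4\rfloor$.
Let $Z_j$ be independent standard exponential variables and set
\[
	V_j:=T/N+Z_j,\qquad \omega_j:=\ln(eNV_j/T)\ge1.
\]
Let $\theta=200$ and $a=1/(8\gamma\theta)$.
For each $x\in X$ fix a subgradient $H_x$ of $\|\cdot\|^r$ at $x$.

\smallskip\noindent{\it Step 1: paths.}
A path is built in $T$ steps, starting from $x_0=0$.
At step $t$ put $F_t=aH_{x_{t-1}}$ and $h_t(i)=\exp|F_t(g_i)|$.
Among the indices not used so far, let $i_t$ minimize $V_i/h_t(i)$, and let $\tau_t$ be the minimum.
Then choose freely one more unused index $j_t\ne i_t$ and a sign $\e_t$.
With $\sgn0=1$, put
\[
	d_t=\e_tg_{j_t}-\sgn(F_t(g_{i_t}))\,g_{i_t},\qquad x_t=x_{t-1}+d_t.
\]
Both $i_t$ and $j_t$ now count as used.
The weight of the path is $\prod_{t}(\tau_th_t(j_t)/V_{j_t})^\theta$.
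Let $\mathcal Z$ be the sum of the weights of all paths.

\smallskip\noindent{\it Step 2: the mean of $\mathcal Z$.}
Fix a history with $n$ steps remaining.
Suppose that the unused variables are independent and that each $V_i-b_i$ is standard exponential, where $b_i\ge0$ and $\sum b_i\le B$.
We claim that the expected total weight of the continuations is at most
\begin{equation}\label{eq:ind}
	\Big(\frac2{\theta-1}\Big)^n\Ex(B+Y_n)^n,
\end{equation}
where $Y_n$ is a sum of $n$ independent standard exponential variables.

This is trivial for $n=0$.
For the induction step, let $h$ and $\tau$ refer to the next step, and put $\Lambda(s)=\sum_i(sh(i)-b_i)_+$.
Then $\mathbb P(\tau>s)=e^{-\Lambda(s)}$, so $\Lambda(\tau)$ is standard exponential.
Condition on $\tau$ and on the minimizing index.
By lack of memory, the other variables remain independent and have the same form, with
\[
	b_j'=\max\{b_j,\tau h(j)\},\qquad \sum b_j'\le B+\Lambda(\tau).
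\]
The density of $V_j$ is at most one, so the factor associated with the choice of $j$ has conditional mean at most
$\int_{b_j'}^\infty(b_j'/v)^\theta dv=b_j'/(\theta-1)$.
The later steps do not involve $V_j$.
Summing over $j$ and the two signs, and using the induction hypothesis, we get the bound
\[
	\Big(\frac2{\theta-1}\Big)^n\Ex\big[(B+\Lambda(\tau))(B+\Lambda(\tau)+Y_{n-1})^{n-1}\big],
\]
where $Y_{n-1}$ is independent of $\tau$.
This is at most~\eqref{eq:ind}.

Initially $B=T$, and $\Ex Y_T^T=T(T+1)\cdots(2T-1)\le(2T)^T$.
Minkowski's inequality gives $\Ex\mathcal Z\le(6T/199)^T$.

\smallskip\noindent{\it Step 3: many ties make $\mathcal Z$ large.}
Suppose that there is $F$ such that
\begin{equation}\label{eq:bad}
	\|F\|^p\le a^{p-1}T/\theta,\qquad |F(g_j)|\le\omega_j\ \text{ for all }j,
\end{equation}
with equality on a set $S$ of at least $3T$ indices.
There are at least $T^T$ paths with $j_t\in S$ and $\e_t=\sgn F(g_{j_t})$ for all $t$.
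On each of them
\[
	\ln\frac{V_{j_t}}{\tau_th_t(j_t)}=\omega_{j_t}-\omega_{i_t}-|F_t(g_{j_t})|+|F_t(g_{i_t})|\le(F-F_t)(d_t).
\]
Apply~\eqref{eq:smooth} to $\|\cdot\|^r$.
Since $\|d_t\|\le2$, we get $\sum_tF_t(d_t)\ge a\|x_T\|^r-8\gamma aT$.
Therefore
\[
	\sum_t(F-F_t)(d_t)\le\|F\|\|x_T\|-a\|x_T\|^r+T/\theta\le a^{1-p}\|F\|^p+T/\theta\le2T/\theta.
\]
Each of these paths has weight at least $e^{-2T}$, so $\mathcal Z\ge(T/e^2)^T$.
By Markov's inequality, such an $F$ exists with probability at most $(6e^2/199)^T<1/4$.

\smallskip\noindent{\it Step 4: truncation.}
The number of $j$ with $Z_j>N/T$ has mean $Ne^{-N/T}\le T/e$.
Hence there is an outcome for which this number is at most $T$ and no $F$ as in Step~3 exists.
Put
\[
	W=\ln\big(e(1+N^2/T^2)\big)\le C\ln(eN/m),\qquad w_j=\min\{\omega_j/W,1\}.
\]
At most $T$ of the weights are truncated.
If $F$ is as in the lemma and the constant in $\eta$ is large enough, then $WF$ satisfies~\eqref{eq:bad}.
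So $F$ has fewer than $3T+T\le m$ equalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take the weights from Lemma~\ref{lem:iso}.
A vector $c$ belongs to $M(E,\la\|\cdot\|_w)$ if and only if it has a {\it certificate}, that is, a functional $F$ with
\[
	-\la F\in\partial E(Uc),\qquad |F(g_j)|\le w_j\ \text{ for all }j,\qquad F(Uc)=\|c\|_w.
\]
If $c'$ is any minimizer for the same $\la$, then
\[
	\la(\|c\|_w-\|c'\|_w)=E(Uc')-E(Uc)\ge\la(\|c\|_w-F(Uc')),
\]
so $F(Uc')=\|c'\|_w$.
Thus $c'$ is supported on the tight constraints of $F$.
In particular, a certificate with $\|F\|\le1/\eta$ makes all the minimizers $m$-sparse.
Also, for every $f\in\spn\D$,
\begin{equation}\label{eq:basic}
	E(Uc)\le E(f)+\la\|f\|_\D.
\end{equation}

For part~1, inequality~\eqref{eq:basic} gives $E(Uc)-\min E\le\la$.
Then~\eqref{eq:smooth} implies $u\la\|F\|\le\la+2u^q$ for every $u>0$.
Taking $u=\la^{1/q}=3\eta$ gives $\|F\|\le1/\eta$.

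For part~2 we may assume $X=\spn\D$, by the Hahn--Banach theorem.
Suppose first that a certificate of $c$ has $\|F\|>1/\eta$.
Choose $h$ with $\|h\|=\eta\|f\|_\D$ and $F(h)=-\|F\|\|h\|$.
Since $F(f)\le\|f\|_\D$, we have $F(f+h)\le0$, and so
\begin{equation}\label{eq:acc}
	E(f+h)\ge E(Uc)-\la F(f+h-Uc)\ge E(Uc).
\end{equation}
Now consider the set of $\la$ that admit a certificate of norm at most $1/\eta$.
It contains all large $\la$.
It is closed in $(0,\infty)$, because the minimizers are locally bounded in $\la$ and the graph of $\partial E$ is closed.
Let $\la_0$ be its infimum.
If $\la_0=0$, the claim follows from~\eqref{eq:basic}.
Otherwise take a limit point of minimizers as $\la\uparrow\la_0$.
It is a minimizer for $\la_0$, hence $m$-sparse, and it satisfies the required inequality by~\eqref{eq:acc}.
\end{proof}

\subsection{The lower estimate}
We show that, for a suitable dictionary, every convex body has a non-sparse normal at some point that is represented by a functional of small norm.
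If this were false, one could move inside the body in any direction at the cost of freezing $m$ coordinates.
We use $k$ such moves to close in on a random element of the dictionary.
Averaging over many search orders keeps the frozen parts from accumulating.

\smallskip\noindent{\bf The dictionary.}
Fix an integer $1\le k\le m^{1/p}$ and put
\[
	b=\lceil k^{(r-1)/3}\rceil\le k,\qquad \Gamma=\{1,\dots,k\}\times\{1,\dots,b\}^3,\qquad |\Gamma|\le8k^r.
\]
View $a\in\{0,1\}^{18k}$ as six words of length $3k$, labelled $(i,\pm)$ with $i=1,2,3$.
For $v=(t,x)\in\Gamma$, let $I_v$ consist of the first $k+t\pm x_i$ positions of the word $(i,\pm)$, for all six labels.
Writing $|\cdot|$ for the maximum norm on the grid, we have
\begin{equation}\label{eq:I}
	I_{(t-1,x')}\subset I_{(t,x)}\ \text{ if }\ |x-x'|\le1,\qquad |I_u\triangle I_v|\ge2|u-v|.
\end{equation}
The second relation follows from $|\alpha+\beta|+|\alpha-\beta|=2\max\{|\alpha|,|\beta|\}$.

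The dictionary is indexed by $J=\{0,1\}^{18k}\times\{1,\dots,m\}$:
\[
	g_{(a,l)}:=\frac12\Big(|\Gamma|^{-1/r}\sum_{v\in\Gamma}e_{(v,\,a|I_v)}+e_{(a,l)}\Big).
\]
Here $a|I_v$ is the restriction of $a$ to $I_v$, and different labels denote different unit vectors of $\ell_r$.
These elements lie in the unit ball and are linearly independent.
For $y\in\R^J$ define the norm
\[
	\|y\|_*:=\min\{\|F\|:\ F(g_j)=y(j)\text{ for all }j\in J\}.
\]
Let $h_v^a\in\R^J$ be the indicator of the set $\{(a',l):a'|I_v=a|I_v\}$.
Using functionals supported on one of the two groups of coordinates, we obtain
\begin{equation}\label{eq:norms}
	\|y\|_\infty\le\|y\|_*\le2\|y\|_p,\qquad \Big\|\sum_v\alpha_vh_v^a\Big\|_*\le16k\|\alpha\|_p.
\end{equation}
From now on $a$ is uniformly distributed on $\{0,1\}^{18k}$.

\begin{Lemma}\label{lem:overlap}
Suppose that each $z_v\in\R^J$, $v\in\Gamma$, depends only on $a|I_v$ and satisfies $0\le z_v\le h_v^a$ and $\|z_v\|_1\le m$.
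Then for all nonrandom $\alpha_v\ge0$
\[
	\Ex\Big\|\sum_v\alpha_vz_v\Big\|_p^p\le Cm\|\alpha\|_p^p.
\]
\end{Lemma}
\begin{proof}
Conditioning on $a|I_v$ gives $\Ex\ip{z_v}{z_u}\le\Ex\ip{z_v}{h_u^a}\le m2^{-|I_u\setminus I_v|}$.
By symmetry and~\eqref{eq:I}, it follows that $\Ex\ip{z_v}{z_u}\le m2^{-|u-v|}$.
Let $n=\lceil p-1\rceil$ and $\zeta=\sum_uz_u$.
By H\"older's inequality, coordinatewise,
\[
	\Big(\sum_v\alpha_vz_v\Big)^p\le\zeta^{p-1}\sum_v\alpha_v^pz_v\le(1+\zeta^n)\sum_v\alpha_v^pz_v.
\]
Expand $\zeta^n$, and in each product $z_{u_1}\cdots z_{u_n}$ keep only a factor whose index is farthest from $v$.
Since all the entries lie in $[0,1]$, we get
\[
	\Ex\ip{z_v}{\zeta^n}\le m\sum_{u_1,\dots,u_n}2^{-\max_i|u_i-v|}\le m\Big(\sum_{u\in\mathbb Z^4}2^{-|u|/n}\Big)^n\le Cm.\qedhere
\]
\end{proof}

Let $P$ be the transition matrix of the following walk on $\{1,\dots,b\}^3$.
The coordinates move independently by $+1$ or $-1$, with probability $1/4$ each, and a move out of the range is cancelled.
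For $v=(t,x)$ and $u=(t',x')$ in $\Gamma$, put $G(v,u)=P^{t-t'}(x,x')$ if $t'\le t$, and $G(v,u)=0$ otherwise.

\begin{Lemma}\label{lem:green}
For $v=(t,x)$ we have $\sum_uG(v,u)=t$ and $\|G(v,\cdot)\|_p\le C$.
\end{Lemma}
\begin{proof}
The first claim is clear.
Each coordinate is a lazy walk on $\mathbb Z$ folded with period $2b$.
After $n$ steps, the law of the walk on $\mathbb Z$ is unimodal with maximum at most $C(n+1)^{-1/2}$.
So a residue class modulo $2b$ has mass at most $C(n+1)^{-1/2}+1/(2b)$, and $P^n(x,x')\le C((n+1)^{-3/2}+b^{-3})$.
Since $p\ge2$ and $b^{3(p-1)}\ge k$, we get
\[
	\sum_uG(v,u)^p\le\sum_{n<k}\max_{x'}P^n(x,x')^{p-1}\le C.\qedhere
\]
\end{proof}

\begin{Lemma}[{\bf Freezing Lemma}]\label{lem:freeze}
Let $Q\subset\R^J$ be closed and convex, and let $O$ be an open set such that all the outer normals of $Q$ at points of $Q\cap O$ are $m$-sparse.
Let $y\in Q$ and $h\in\{0,1\}^J$.
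Call a pair $(t,z)$ admissible if $0\le t\le1$, $0\le z\le th$, and $\|z\|_1\le mt$.
If $y+th-z\in O$ for all admissible pairs, then $y+h-z\in Q$ for some admissible pair $(1,z)$.
\end{Lemma}
\begin{proof}
Distances in this proof are Euclidean.
The points $y+th-z$ form a compact subset of $O$.
Take $\e>0$ smaller than its distance to the complement of $O$.
Among the admissible pairs with $\dist(y+th-z,Q)\le\e t$, choose one with the largest $t$, and let $y'\in Q\cap O$ be the point of $Q$ nearest to $y+th-z$.

The normal cone at $y'$ is convex and consists of $m$-sparse vectors.
Hence it is supported on a single set $S$ with $|S|\le m$.
The vector $h1_{J\setminus S}$ is orthogonal to this cone, so it lies in the tangent cone, and
\[
	\dist(y'+\de h1_{J\setminus S},Q)=o(\de)\quad\text{as }\de\downarrow0.
\]
If $t<1$, the pair $(t+\de,z+\de h1_S)$ contradicts the maximality of $t$ for small $\de$.
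Thus $t=1$, and it remains to let $\e\to0$.
\end{proof}

\begin{Proposition}\label{prp:normal}
There are $k_0$ and $\beta>0$, depending only on $r$, such that the following holds for $k_0\le k\le m^{1/p}$.
Every compact convex set $Q\subset\R^J$ with the origin in its interior has an outer normal that is not $m$-sparse at some point $y$ with
\[
	\|y\|_\infty\ge\beta km^{-1/p}\|y\|_*.
\]
\end{Proposition}
\begin{proof}
Assume the contrary, and put $s=m^{1/p}$, $\theta=\beta k/s$, and $R=s/(32\beta)$.
We take $\beta$ so small that $18s<R/2$; then $\theta\le1/8$.
Let $y_0$ maximize $\|y\|_\infty$ over
\begin{equation}\label{eq:cone}
	\{y\in Q:\ \|y\|_\infty\ge4\theta\|y\|_*\}.
\end{equation}
By~\eqref{eq:norms} this set contains small multiples of the coordinate vectors, so $y_0\ne0$.
Replacing $Q$ by a nonzero multiple, we may assume that $\|y_0\|_\infty=y_0(j_0)=k/8$ for some $j_0$.
Then $\|y_0\|_*\le R$.
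Since $2R\theta=k/16$, all the normals of $Q$ are $m$-sparse in the open set
\[
	O=\{y:\ y(j_0)>k/16,\ \|y\|_*<2R\}.
\]

We construct points $y_v\in Q$, $v\in\Gamma$, such that $y_v$ depends only on $a|I_v$, $y_v\ge y_0$, and $\|y_v-y_0\|_*\le R$.
Start with $y_{(0,x)}=y_0$.
For $v=(t,x)$ let
\[
	\bar y_v=\sum_{x'}P(x,x')\,y_{(t-1,x')}.
\]
By convexity and~\eqref{eq:I}, this point has all the listed properties.
There are two cases.
\begin{itemize}
	\item If $\|\bar y_v-y_0\|_*>R/2$, put $\iota_v=0$ and $z_v=0$.
	\item Otherwise put $\iota_v=1$, and apply Lemma~\ref{lem:freeze} to $\bar y_v$ and $h=h_v^a$.
	The lemma applies because every admissible pair $(t',z)$ satisfies $t'h-z\ge0$ and, by~\eqref{eq:norms}, $\|t'h-z\|_*\le16k+2s\le18s$.
	Choose the resulting vector $z_v$ as a function of $a|I_v$.
\end{itemize}
In both cases the point $y_v:=\bar y_v+\iota_vh_v^a-z_v$ has the required properties.

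Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
	y_v=y_0+\sum_uG(v,u)\,\iota_uh_u^a-\zeta_v,\qquad \zeta_v:=\sum_uG(v,u)z_u.
\end{equation}
The formula for $\bar y_v$ is the same without the terms $u=v$.
By Lemmas~\ref{lem:overlap} and~\ref{lem:green} and by~\eqref{eq:norms}, there is $C_1=C_1(r)$, independent of $\beta$, such that
\[
	\Ex\|\zeta_v\|_p\le C_1s,\qquad \Ex\|\bar y_v-y_0\|_*\le C_1s.
\]
Hence $\mathbb P(\iota_v=0)\le2C_1s/R=64C_1\beta\le1/4$ if $\beta$ is small enough.

Take $v=(k,x)$ and average~\eqref{eq:unroll} over the $m$ coordinates $(a,l)$, at which every $h_u^a$ equals one.
The average of $\zeta_v$ over these coordinates is at most $\|\zeta_v\|_p/s$.
So for $k\ge k_0:=3C_1+1$
\[
	\Ex\,\frac1m\sum_{l=1}^my_v(a,l)\ge-\frac k8+\frac{3k}4-C_1\ge\frac k4.
\]
For some $a$ we therefore have $\|y_v\|_\infty\ge k/4=8\theta R\ge4\theta\|y_v\|_*$.
This point lies in the set~\eqref{eq:cone}, which contradicts the choice of $y_0$.
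\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from part~1 of Theorem~\ref{thm:upper}.
For the lower bounds put
\[
	k=\min\{\lfloor m^{1/p}\rfloor,\ \lfloor\tfrac1{18}\log_2(N/m)\rfloor\}.
\]
If $k<k_0$, then $\kappa(m,N)\le Cm^{-1/p}$.
In this case take $\D=\{e_1,\dots,e_{2m}\}$ and $E(x)=\|x-f\|^q$, where $f$ is the average of these vectors.
Every point of $\Sigma_m(\D)$ has error at least $(m^{-1/p}/2)^q$, which suffices.

Let $k\ge k_0$ and use the dictionary constructed above; it has $m2^{18k}\le N$ elements.
Given a penalty $\Phi$, choose a sublevel set $K$ of $\Phi$, at a positive level, that is contained in $\{\|c\|_1\le1/4\}$.
Apply Proposition~\ref{prp:normal} to the polar body $Q=K^\circ$.
We get a point $y$ and a normal $c$ at $y$ that is not $m$-sparse.
Normalize $c$ so that $\ip yc=1$.
Then $c\in K$, and $y$ is an outer normal of $K$ at $c$.

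Now rescale $y$ so that $\|y\|_*=1$, and choose $F$ with $\|F\|=1$ and $F(g_j)=y(j)$.
For some $\alpha>0$ we have
\[
	\alpha y\in\partial\Phi(c),\qquad \nu:=\|y\|_\infty\ge C^{-1}\kappa(m,N),\qquad 0<\ip yc\le\nu/4.
\]
Choose $d$ with $\|d\|_1<1$ and $\ip yd>3\nu/4$.
By a small perturbation we may assume that all $d_j\ne0$ and that the nonzero ratios $c_j/d_j$ are distinct.
Then a vector of $\spn\{c,d\}$ that is not a multiple of $c$ has at most one zero coordinate.
So this plane contains no nonzero $m$-sparse vector.

For a compact convex set $\Delta\subset\spn\{c,d\}$ containing $d$, define
\[
	E_0(x):=\tfrac12|F(x-Ud)|^q,\qquad E(x):=E_0(x)+\tfrac12\dist(x,U\Delta)^q.
\]
Apply~\eqref{eq:clarkson} on the real line for the first term, and to $x$ minus its nearest point in $U\Delta$ for the second.
This gives $\rho(E,u)\le u^q$.
The sublevel sets of $E$ are bounded and $E(Ud)=0$, so $E\in\cE_q(\D)$.

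\smallskip\noindent{\it The bound for $R_m$.}
Take $\Delta=[c,d]$.
The gradient of $E_0\circ U$ at $c$ is a negative multiple of $y$, so $c\in M(tE_0,\Phi)$ for some $t>0$.
Since $E\ge E_0$, with equality exactly on $U\Delta$, and $U$ is injective, we get
\[
	c\in M(tE,\Phi)\subset\Delta.
\]
If $t\le1$, then $tE\in\cE_q(\D)$ and $e_m(tE,\Phi)=\infty$.
If $t>1$, take any $c'\in M(E,\Phi)$.
Adding the optimality inequalities for $c$ and $c'$ gives $(t-1)(E(Uc')-E(Uc))\ge0$.
Thus $e_m(E,\Phi)\ge E(Uc)\ge\frac12(\nu/2)^q$.

\smallskip\noindent{\it The bound for $R_m^*$.}
Let $\Phi$ be a norm.
Then $\Phi(c')\ge\alpha|\ip y{c'}|$ for all $c'$, with equality for multiples of $c$.
Let $\bar c$ be the multiple of $c$ with $\ip y{\bar c}=\ip yd$, and take $\Delta=\operatorname{conv}\{0,\bar c,d\}$.

Given $c'$, let $c''\in[0,\bar c]$ be such that $\ip y{c''}$ is the point of $[0,\ip yd]$ nearest to $\ip y{c'}$.
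Passing from $c'$ to $c''$ increases neither $E_0\circ U$ nor $\Phi$, and it makes the distance term zero.
Hence $M(E,\la\Phi)\subset\Delta$ for all $\la>0$.
The only $m$-sparse point of $\Delta$ is the origin, so $e_m^*(E,\Phi)\ge E(0)\ge\frac12(3\nu/4)^q$.
\end{proof}

\section{Proofs for Section~\ref{sec:tune}}\label{sec:proofs_tune}
In this section $B$ is the unit ball of $\ell_r^d$, $|\cdot|$ is the volume, and $\Sigma_m=\Sigma_m(\D)$ for a dictionary in $\ell_r^d$.
Let $\phi:\R^d\to[0,\infty)$ be convex and vanish only at the origin.
For $0\le s<\|f\|$, the function $\phi$ has no minimizer over the ball $f+sB$ in the interior of that ball, since such a point would be a global minimizer.
By strict convexity of the ball, the minimizer is unique.
We denote it by $\pi_s(f)$.

\begin{Lemma}\label{lem:cont}
For $0\le s\le s'<\|f\|$ we have
\[
	(r-1)\|\pi_s(f)-\pi_{s'}(f)\|^2\le2(s'^2-s^2).
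\]
\end{Lemma}
\begin{proof}
Let $z$ be the midpoint of the two points.
Then $\phi(z)\le\phi(\pi_s(f))$, so $\|z-f\|\ge s$.
Apply the inequality
\[
	\|u\|^2+(r-1)\|v\|^2\le\tfrac12(\|u+v\|^2+\|u-v\|^2),
\]
valid in $\ell_r$ by~\cite{BCL}, with $u=z-f$ and $v=(\pi_s(f)-\pi_{s'}(f))/2$.
\end{proof}

\begin{Lemma}\label{lem:steiner}
Let $m\le d/4$, $|\D|\le10^d$, and $0<\de,s<1$, and put
$\Omega=\{x:\|x\|<2,\ \dist(x,\Sigma_m)<\de\}$.
Then
\[
	\big|\{f:\ \|f\|>s,\ \pi_s(f)\in\Omega\}\big|\le3^d\big((70^d\de)^{d/4}+s^{d/2}\big)|B|.
\]
\end{Lemma}
\begin{proof}
Let $\psi$ be smooth and strictly convex on $\R^d$, and let $\Omega'=\{x\in\Omega:\nabla\psi(x)\ne0\}$.
On $\Omega'$ define
\[
	n(x):=(\nabla\|\cdot\|_p)(\nabla\psi(x)).
\]
This is the unit vector of $\ell_r^d$ on which $\nabla\psi(x)$ attains its norm.
For $t>0$, a point $x\in\Omega'$ minimizes $\psi$ on $f+tB$ if and only if $f=x+tn(x)$.
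The minimizer is unique, so the map $x\mapsto x+tn(x)$ is injective.

Since $p\ge2$, the map $n$ is continuously differentiable.
Its derivative is a product of two positive semidefinite matrices, so its eigenvalues are nonnegative.
By the change of variables formula,
\[
	V(t):=|\{x+tn(x):x\in\Omega'\}|=\int_{\Omega'}\det(I+tDn)=\sum_{j=0}^da_jt^j,\qquad a_j\ge0.
\]
Clearly $V(1)\le3^d|B|$.
The set $\Sigma_m$ is a union of at most $10^{dm}$ subspaces of dimension at most $m$.
In each of them, the ball of radius $3$ has a $\de$-net of at most $(7/\de)^m$ points.
Therefore $V(\de)\le(70^d/\de)^m(3\de)^d|B|$.
Splitting the polynomial at $j=d/2$, we get
\[
	V(s)\le\de^{-d/2}V(\de)+s^{d/2}V(1)\le3^d\big((70^d\de)^{d/4}+s^{d/2}\big)|B|.
\]

Now take smooth strictly convex functions $\psi_i\to\phi$ locally uniformly.
Let $f$ belong to the set in the lemma, and let $x_i$ minimize $\psi_i$ on $f+sB$.
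By uniqueness, $x_i\to\pi_s(f)$.
For large $i$ we have $x_i\in\Omega$ and $\psi_i(x_i)>\psi_i(0)$, so $\nabla\psi_i(x_i)\ne0$.
Thus, for all large $i$, the point $f$ lies in the set whose volume is $V(s)$ for $\psi=\psi_i$.
Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tune}]
Put $b=\min\{m,\lfloor\log_5(N/(16m))\rfloor\}\ge1$ and $d=16b\lceil m/b\rceil$, so that $16m\le d\le32m$.
Split the $d$ coordinates into blocks of size $b$.
In each block take a $1/2$-net of the unit sphere with at most $5^b$ points.
The union $\D$ of these nets has at most $\min\{N,10^d\}$ elements.

The convex hull of each net contains half of the unit ball of its block.
By H\"older's inequality, $\A_1(\D)\supset\varrho B$, where
\[
	\varrho=\tfrac12(b/d)^{1/p}\ge C^{-1}\min\{1,\ln(N/m)/m\}^{1/p}.
\]
Let $\mu$ be the uniform measure on $\varrho B$.
Given $\Phi$, the function $\phi(x)=\min\{\Phi(c):Uc=x\}$ is finite and convex and vanishes only at the origin.
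If $c\in M(E_f,\la\Phi)$ and $s=\|Uc-f\|<\|f\|$, then $Uc=\pi_s(f)$.

After rescaling by $\varrho$, it suffices to find $\e=\e(r)\in(0,1)$ such that the set
\[
	\mathcal G=\e B\cup\{f\in B:\ \|f\|>\e,\ \pi_s(f)\in\Sigma_m\text{ for some }0\le s\le\e\}
\]
has volume at most $e^{-d}|B|$.
Let $\de=K^{-d}$, where $K>1$ will be chosen below, and let $L$ be the least integer larger than $2\de^{-2}/(r-1)$.
By Lemma~\ref{lem:cont}, each $f\in\mathcal G\setminus\e B$ satisfies $\pi_s(f)\in\Omega$ for one of the $L$ values $s=\e\sqrt{i/L}$, $1\le i\le L$.
Lemma~\ref{lem:steiner} gives
\[
	\frac{|\mathcal G|}{|B|}\le\e^d+CK^{2d}3^d(70/K)^{d^2/4}+CK^{2d}3^d\e^{d/2}.
\]
Since $d\ge16$, the middle term is at most $C3^d(70^2/K)^{d^2/8}$.
This is below $e^{-d}/3$ if $K=K(r)$ is large enough.
For this $K$, a small enough $\e=\e(r)$ makes each of the other two terms at most $e^{-d}/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:list}]
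Let $n=\lfloor\alpha m\ln(N/m)\rfloor$, where $\alpha=\alpha(K,r)>0$ is small.
For large $N/m$ we have $n\ge m$ and $N/n\ge\sqrt{N/m}\ge80$, so $\ln(N/n)/n\ge1/(2\alpha m)$.
Apply Theorem~\ref{thm:tune} with $n$ in place of $m$.
For small $\alpha$ and large $m$, the threshold in that theorem exceeds $Km^{1-q}$.
Since $e_n^*\le e_m^*$, each $\Phi_i$ serves a set of targets of measure at most $e^{-n}$.
Hence $L\ge e^n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:random}]
Put $u=24/m$, $\sigma=1/\ln(eNu)$, and $\la=4u^{q-1}/\sigma$.
Let $\Phi=\la\|\cdot\|_w$ with $w_j=\max\{1,2-\sigma Z_j\}$, where the $Z_j$ are independent standard exponential variables.
Comparison with a minimizer of $E$ in $\A_1(\D)$ shows that every $c\in M(E,\Phi)$ satisfies
\[
	\|c\|_1\le2,\qquad E(Uc)-\min E\le2\la\le Cm^{1-q}\ln(eN/m).
\]

Let $\Psi(w)$ be the optimal value of the regularized problem.
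Suppose that some minimizer has $c_j\ne0$ and that $Z_j\le1/\sigma-1$.
Increasing $Z_j$ by one replaces $w$ with $w'=w-\sigma e_j$.
Move $c_j$ away from zero by $u$.
Inequality~\eqref{eq:smooth} and the optimality condition at $c$ give
\[
	\Psi(w')\le\Psi(w)-\la\sigma u+2u^q=\Psi(w)-\la\sigma u/2.
\]
On the other hand, $\Psi(w)\le\Psi(w')+\la\sigma|c_j'|$ for every minimizer $c'$ corresponding to $w'$.
So all these minimizers have $|c_j'|\ge u/2$.

The shift of $Z_j$ changes the density by the factor $e$.
Therefore
\[
	\mathbb P(\text{some minimizer has }c_j\ne0)\le\frac1{Nu}+e\,\mathbb P(\text{all minimizers have }|c_j|\ge u/2).
\]
Since $\|c\|_1\le2$, at most $4/u$ indices can have the last property at the same time.
Summing over $j$, we find that the union of the supports of all minimizers has expected size at most $(1+4e)/u<m/2$.
Markov's inequality completes the proof.
\end{proof}

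\begin{proof}[Proof of Corollary~\ref{cor:random}]
The upper bound follows from Proposition~\ref{prp:random} when $\ln(N/m)\le m$, and from Theorem~\ref{thm:upper} otherwise.
For the lower bound, apply Theorem~\ref{thm:tune} with $q=r=2$ to each realization of the penalty.
By Fubini's theorem, there is $f$ for which the probability of success is at most $e^{-m}<1/2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCL} K.~Ball, E.~Carlen, and E.~Lieb, \emph{Sharp uniform convexity and smoothness inequalities for trace norms}, Invent. Math. 115 (1994).
\bibitem{BF} J.~Beck and T.~Fiala, \emph{``Integer-making'' theorems}, Discrete Appl. Math. 3 (1981).
\bibitem{BRT} P.~Bickel, Y.~Ritov, and A.~Tsybakov, \emph{Simultaneous analysis of Lasso and Dantzig selector}, Ann. Statist. 37 (2009).
\bibitem{BGHV} J.~Borwein, A.~Guirao, P.~H\'ajek, and J.~Vanderwerff, \emph{Uniformly convex functions on Banach spaces}, Proc. Amer. Math. Soc. 137 (2009).
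\bibitem{CM} M.~Celentano and A.~Montanari, \emph{Fundamental barriers to high-dimensional regression with convex penalties}, Ann. Statist. 50 (2022).
\bibitem{DT} A.\,V.~Dereventsov and V.\,N.~Temlyakov, \emph{Biorthogonal greedy algorithms in convex optimization}, arXiv:2001.05530.
\bibitem{DHM} R.~DeVore, R.~Howard, and C.~Micchelli, \emph{Optimal nonlinear approximation}, Manuscripta Math. 63 (1989).
\bibitem{DGDS} M.~Donahue, L.~Gurvits, C.~Darken, and E.~Sontag, \emph{Rates of convex approximation in non-Hilbert spaces}, Constr. Approx. 13 (1997).
\bibitem{KV} A.~Kalai and S.~Vempala, \emph{Efficient algorithms for online decision problems}, J. Comput. System Sci. 71 (2005).
\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi, \emph{On the power of preconditioning in sparse linear regression}, FOCS 2021.
\bibitem{LZ} Y.~Li and G.~Zhang, \emph{Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces}, arXiv:2612.28766.
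\bibitem{MB} N.~Meinshausen and P.~B\"uhlmann, \emph{Stability selection}, J. R. Stat. Soc. Ser. B 72 (2010).
\bibitem{MPX} G.~Miller, R.~Peng, and S.\,C.~Xu, \emph{Parallel graph decompositions using random shifts}, SPAA 2013.
\bibitem{MVV} K.~Mulmuley, U.~Vazirani, and V.~Vazirani, \emph{Matching is as easy as matrix inversion}, Combinatorica 7 (1987).
\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{SSZ} S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang, \emph{Trading accuracy for sparsity in optimization problems with sparsity constraints}, SIAM J. Optim. 20 (2010).
\bibitem{Tbook} V.\,N.~Temlyakov, \emph{Greedy Approximation}, Cambridge University Press, 2011.
\bibitem{T} V.\,N.~Temlyakov, \emph{Greedy approximation in convex optimization}, Constr. Approx. 41 (2015).
\bibitem{ZWJ} Y.~Zhang, M.~Wainwright, and M.~Jordan, \emph{Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators}, Electron. J. Stat. 11 (2017).
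\bibitem{Zhao} R.~Zhao, \emph{On the optimal linear minimization oracle complexity of active-hull methods for minimizing convex H\"older smooth functions}, arXiv:2609.34101.
\bibitem{ZH} H.~Zou and T.~Hastie, \emph{Regularization and variable selection via the elastic net}, J. R. Stat. Soc. Ser. B 67 (2005).
\end{thebibliography}

\end{document}
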